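# Limits of the corrected Wald's score test on large dimensional covariance matrices: heavy tails near singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Zhang (2016) corrected Wald's score test of $H_0:\Sigma=\Sigma_0$ for data with a finite fourth moment and $p/n\to q<1$. We determine how far the moment condition can be weakened when $p/n\to1$. The standardized coordinates are i.i.d. copies of a variable $\xi$ with a bounded density and a finite variance, and $d=n-1-p\ge1$. Under $H_0$, the corrected statistic is asymptotically standard normal if and only if $d\to\infty$ and $d\,\mathrm E[\xi^4/(n+\xi^2)]\to0$. For tails of order $x^{-\alpha}$, $2<\alpha<4$, this is the window $1\ll d\ll n^{\alpha/2-1}$, and the size tends to one when $n^{\alpha/2-1}\ll d\ll n$. If $\mathrm E|\xi|^{8/3}<\infty$, we prove a central limit theorem with explicit mean and variance for all $1\ll d\ll n$. In this range and for $8/3<\alpha<4$, a nonrandom recentring restores the standard normal limit exactly when $d\ll n^{\alpha/4}$. A data-driven centring restores it throughout the range if the third moment is finite.

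## 1. Introduction

Given $n$ observations in dimension $p$, consider the problem

$$H_0:\Sigma=\Sigma_0\quad\text{v.s.}\quad H_1:\Sigma\ne\Sigma_0. \tag{1.1}$$

Wald's score statistic for (1.1) is a multiple of $\operatorname{tr}(I_p-S^{-1})^2$, where $S$ is the sample covariance matrix of the whitened data. Jiang and Zhang (2016) standardized it by a central limit theorem (CLT) of the type of Bai and Silverstein (2004). Their theorem requires a finite fourth moment and excludes $p/n\to1$.

Both restrictions have been studied for other statistics. For $p/n\to1$, Wang, Han and Pan (2018) treated the log-determinant under a fourth moment. Li, Liu, Xie and Zhou (2026) treated the log-determinant of the sample correlation matrix with heavier tails. For Hotelling's $T^2$, Li, Pan and Zhou (2026) showed that symmetry and a finite variance justify the normal theory calibration for every $p<n$.

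For tail index $\alpha\in(2,4)$, Benaych-Georges and Maltsev (2016) and Malysheva (2023) obtained CLTs for linear spectral statistics with fixed, regular test functions. The closest work is that of Bao, Lee and Xu (2023), on symmetric entries with $p/n\to q\neq1$. They showed that the smallest eigenvalue has a shift of order $n^{1-\alpha/2}$ and a Gaussian component of order $n^{-\alpha/4}$.

These results do not cover Wald's statistic when $d=n-1-p=o(n)$. The statistic is then driven by eigenvalues of order $(d/n)^2$, close to the pole of its test function, and it has to be located with relative error $o(1/d)$.

We give a necessary and sufficient condition for the corrected test to be valid in this regime, assuming i.i.d. coordinates with a bounded density and a finite variance. Neither symmetry nor regular variation is needed, and $d$ may diverge arbitrarily slowly. The condition is an *upper* bound on $d$. With Student $t_3$ coordinates, for example, the test is asymptotically exact when $1\ll d\ll\sqrt n$, and its size tends to one when $\sqrt n\ll d\ll n$. Under a moment of order $8/3$ we also find a second threshold, beyond which no nonrandom recentring works. For power tails, the two thresholds occur where $1/d$ meets the two scales of Bao, Lee and Xu.

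The proof uses the characteristic function method of Tikhomirov (1980); see Lytova and Pastur (2009) for its use with random matrices. Heavy tails are handled by dividing each column by its standard deviation and conditioning on its unordered entries. The first order errors then vanish exactly, and the second order errors are classical permutation moments (Mantel, 1967).

Section 2 recalls the test and quotes a small ball inequality. Section 3 contains the limit theorems and the data-driven statistic. Section 4 gives examples, and Section 5 concludes. The supporting estimates are proved in Appendix A.

## 2. Preliminary

The observations are $\boldsymbol\mu+\Sigma^{1/2}\boldsymbol\xi_i$, $1\le i\le n$, with $\boldsymbol\mu$ unknown. The $n\times p$ matrix $X$ with rows $\boldsymbol\xi_i'$ has i.i.d. real entries distributed as $\xi$. We work under $H_0$ and use the following notation:

- $N=n-1$, $\;d=N-p\geq 1$ and $q=p/N$;
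- $H=I_n-\mathbf 1\mathbf 1'/n$, and $S=X'HX/N$ is the sample covariance matrix of the whitened data;
- $L=\operatorname{tr}(I_p-S^{-1})^2$.

**Definition 2.1** (Jiang and Zhang, 2016). The corrected Wald's score statistic is

$$\mathrm{CWST}=\upsilon(f)^{-1/2}\,[L-pF^{q}(f)-\mu(f)],$$

where $f(x)=(1-1/x)^2$ and

$$F^q(f)=1-\frac2{1-q}+\frac1{(1-q)^3},\qquad \mu(f)=\frac{q(1+5q-2q^2)}{(1-q)^4}+\frac{\beta q(1+3q-2q^2)}{(1-q)^3},$$

$$\upsilon(f)=\frac{4q^2(2q^3-12q^2+18q+1)}{(1-q)^8}+\frac{4\beta q^3(2-q)^2}{(1-q)^6}.$$

We evaluate all three at $q=p/N$. Jiang and Zhang take $\beta=\mathrm E\xi^4-3$. Here $\beta$ is any fixed real number, since its terms are of lower order as $q\to1$.

**Assumption A.** The law of $\xi$ does not depend on $n$, has a bounded density, and satisfies $\mathrm E\xi=0$, $\mathrm E\xi^2=1$.

**Assumption B.** $d\to\infty$ and $d/n\to0$.

The tails enter through

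$$\delta_n=\mathrm E\frac{\xi^4}{n+\xi^2},\qquad \gamma_n=\mathrm E\frac{n\,\xi^4}{(n+\xi^2)^2}.$$

We have $c/n\le\gamma_n\le\delta_n$ for some $c>0$. For $2\le\alpha<4$, the bound $\xi^4/(n+\xi^2)\le n^{1-\alpha/2}|\xi|^\alpha$ and dominated convergence give

$$\mathrm E|\xi|^\alpha<\infty\ \Longrightarrow\ \delta_n=o(n^{1-\alpha/2}). \tag{2.1}$$

In particular, $\delta_n\to0$.

### 2.1. A small ball inequality

**Lemma 2.1** (Rudelson and Vershynin, 2015, Theorem 1.1). *Let $z$ have independent real coordinates with densities bounded by $D$. If $\Pi$ is an orthogonal projection of rank $k$, then $\Pi z$ has a density on the range of $\Pi$ bounded by $(CD)^k$, where $C$ is an absolute constant.*

We use the following consequence. If $0\preceq M\preceq I$ and $\operatorname{tr}M\ge k$ for an integer $k\ge1$, then

$$\mathrm P(z'Mz\le tk)\le(CD^2t)^{k/2},\qquad t>0. \tag{2.2}$$

To see this, scale $M$ down to have trace $k$. It is then a convex combination of projections of rank $k$. Convexity and Lemma 2.1 give $\mathrm Ee^{-z'Mz/t}\le(CD)^k(\pi t)^{k/2}$, and Markov's inequality gives (2.2).

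## 3. The Range of Validity and the Proposed Testing Statistic

Let $\mu_k=\mathrm E\,(S_{11})^{-k}$ for $k=1,2$. These are inverse moments of a single sample variance, and they are finite for large $n$ by (2.2). Define

$$b(y_1,y_2)=\frac{p}{\upsilon(f)^{1/2}}\left[\frac{q(y_1^2-1)}{(1-q)^3}+\frac{y_2-1}{(1-q)^2}-\frac{2(y_1-1)}{1-q}\right],$$

$$b_n=b(\mu_1,\mu_2),\qquad \sigma_n^2=1+\frac{d^2\gamma_n}{9n}.$$

**Theorem 3.1.** *Under Assumptions A and B:*

*(i) $b_n=(\tfrac13+o(1))\,d\delta_n+o(1)$ and $\mathrm{CWST}-b_n=O_P(\sigma_n+d\gamma_n\delta_n)$.*

*(ii) If $d\gamma_n\delta_n=o(\sigma_n)$, then*

$$\frac{\mathrm{CWST}-b_n}{\sigma_n}\Rightarrow N(0,1).$$

*The condition in (ii) always holds when $\mathrm E|\xi|^{8/3}<\infty$.*

*Proof.* Put $m=d+1$, $G=(X'HX)^{-1}$ and

$$\varepsilon=\frac mp,\qquad\lambda=\frac{m^2}{Np},\qquad K=\frac{N^2p^2}{m^4},\qquad t_k=\frac{m^{2k-1}}{p^k}\operatorname{tr}G^k .$$

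Then $\varepsilon,\lambda\to0$, $\;\upsilon(f)^{1/2}=(6+o(1))K$ and $\mu(f)=(4+o(1))K$. Lemma A.4 gives

$$\mu_1-1=(1+o(1))\delta_n+O(1/n),\qquad \mu_2-1=O(\delta_n),$$

and the formula for $b_n$ follows.

Define

$$T=m(t_2-2\lambda t_1-\theta),\qquad\theta=\mu_1^2+\varepsilon\mu_2-2\lambda\mu_1+\frac7m. \tag{3.1}$$

Since $S^{-1}=NG$, we have

$$L=p+\frac{N^2p^2\mu_1^2}{m^3}+\frac{N^2p\mu_2}{m^2}-\frac{2Np\mu_1}{m}+7K+KT.$$

On the other hand,

$$pF^q(f)+\upsilon(f)^{1/2}b_n=p+\frac{N^2p^2\mu_1^2}{d^3}+\frac{N^2p\mu_2}{d^2}-\frac{2Np\mu_1}{d}.$$

Replacing $m$ by $d$ adds $(3+o(1))K$ to the first fraction and $o(K)$ to the other two. Hence

$$\mathrm{CWST}-b_n=K\upsilon(f)^{-1/2}\,T+o(1). \tag{3.2}$$

Tightness and convergence can be checked along subsequences, so we may assume that $d\gamma_n\delta_n$ has a limit in $[0,\infty]$. Let $\varphi(\tau)=\mathrm Ee^{i\tau T}$. Appendix A shows that, uniformly for $\tau$ in bounded sets,

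$$\varphi'(\tau)+36\sigma_n^2\tau\varphi(\tau)=o(1+|\tau|\sigma_n^2)+O(d\gamma_n\delta_n). \tag{3.3}$$

By (3.3), the characteristic functions of $T/(\sigma_n+d\gamma_n\delta_n)$ have uniformly bounded derivatives on $[-1,1]$. These variables are therefore tight, which proves (i).

Under the condition in (ii), $\psi(t)=\varphi(t/\sigma_n)$ satisfies $\psi'(t)+36t\psi(t)\to0$ locally uniformly. As $\psi(0)=1$, we get $\psi(t)\to e^{-18t^2}$, and (3.2) gives (ii).

Finally, $d\gamma_n\delta_n/\sigma_n\le3(n\delta_n^3)^{1/2}$. If $\mathrm E|\xi|^{8/3}<\infty$, this tends to zero by (2.1). ∎

This determines when the original test is valid.

**Theorem 3.2.** *Suppose that Assumption A holds, $d\ge1$ and $p/n\to1$. Then*

$$\mathrm{CWST}\Rightarrow N(0,1)\quad\Longleftrightarrow\quad d\to\infty\ \text{ and }\ d\,\mathrm E\frac{\xi^4}{n+\xi^2}\to0 .$$

*More precisely, let $d\to\infty$. If $d\delta_n\to a<\infty$, then $\mathrm{CWST}\Rightarrow N(a/3,1)$. If $d\delta_n\to\infty$, then $\mathrm{CWST}/(d\delta_n)\to1/3$ in probability, so the sizes of the upper-tailed and two-sided tests tend to one.*

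*Proof.* Under Assumption B, both $\sigma_n^2-1$ and $d\gamma_n\delta_n$ are $o(d\delta_n)$. The two limits therefore follow from Theorem 3.1. Applied along subsequences, they give the equivalence when $d\to\infty$.

If $d$ is bounded along a subsequence, then $L\ge0$ bounds CWST from below by a constant there. This excludes a normal limit. ∎

The failure in Theorem 3.2 starts as a bias. The next result shows how much can be gained by removing it, even when the law of $\xi$ is known.

**Corollary 3.1.** *Suppose that Assumptions A and B hold and $\mathrm E|\xi|^{8/3}<\infty$. There are constants $c_n$ with $\mathrm{CWST}-c_n\Rightarrow N(0,1)$ if and only if*

$$d^2\,\mathrm E\frac{\xi^4}{(n+\xi^2)^2}\to0 .$$

*Proof.* By Theorem 3.1(ii) and convergence of types, such constants exist if and only if $\sigma_n\to1$. ∎

A random centring can pass this second barrier. Let

$$\hat\mu_k=\frac1p\sum_{j=1}^p(S_{jj})^{-k},\qquad \mathrm{CWST}^*=\mathrm{CWST}-b(\hat\mu_1,\hat\mu_2).$$

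This statistic requires no knowledge of the law of $\xi$.

**Theorem 3.3.** *Suppose that Assumptions A and B hold and $d\gamma_n\delta_n\to0$. Then $\mathrm{CWST}^*\Rightarrow N(0,1)$. The last condition always holds when $\mathrm E|\xi|^3<\infty$.*

*Proof.* The $S_{jj}$ are i.i.d., and their inverse moments of each fixed order are bounded for large $n$ by (2.2). Thus $\hat\mu_k-\mu_k=O_P(n^{-1/2})$ and $m(\hat\mu_1-\mu_1)^2=o_P(1)$. Put

$$\chi(w)=2(\mu_1-\lambda)(w-\mu_1)+\varepsilon(w^2-\mu_2),\qquad \hat T=T-\varepsilon\sum_{j=1}^p\chi(1/S_{jj}).$$

From (3.2) and the definition of $b$,

$$\mathrm{CWST}^*=K\upsilon(f)^{-1/2}\,\hat T+o_P(1).$$

Appendix A shows that the characteristic function of $\hat T$ satisfies (3.3) with $\sigma_n$ replaced by $1$. Hence $\hat T\Rightarrow N(0,36)$. The last assertion follows from (2.1). ∎

## 4. Examples

We first construct populations that give the exact range for each moment class.

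**Proposition 4.1.** *Let $2\le\alpha<4$ and let Assumption B hold. The convergence $\mathrm{CWST}\Rightarrow N(0,1)$ holds for every law satisfying Assumption A and $\mathrm E|\xi|^\alpha<\infty$ if and only if $d=O(n^{\alpha/2-1})$. Otherwise, this class contains a normal scale mixture for which the size tends to one along a subsequence.*

*Proof.* Sufficiency follows from (2.1) and Theorem 3.2.

For necessity, choose $2\le n_1<n_2<\cdots$ such that $d\ge4^jn^{\alpha/2-1}$ at $n=n_j$. Let $V=n_j$ with probability $2^{-j-1}n_j^{-\alpha/2}$, for $j\ge1$. These atoms have total mass at most $1/4$ and contribute at most $1/2$ to the mean. Put the remaining mass at the point of $[1/2,4/3]$ that makes $\mathrm EV=1$.

Let $\xi=\sqrt V Z$, with $Z$ standard normal and independent of $V$. Then Assumption A holds and $\mathrm E|\xi|^\alpha<\infty$. At $n=n_j$,

$$d\delta_n\ge d\,n_j\,\mathrm P(V=n_j)\,\mathrm E\frac{Z^4}{1+Z^2}\ge2^{j-1}\,\mathrm E\frac{Z^4}{1+Z^2}\to\infty .$$

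Theorem 3.2 completes the proof. ∎

For normal data, CWST is asymptotically standard normal throughout Assumption B. So no other nonrandom standardization of $L$ that is common to the whole class has a larger range. For $\alpha=2$, no sequence satisfying Assumption B works for all laws.

Next let $\mathrm P(|\xi|>x)\asymp x^{-\alpha}$ with $2<\alpha<4$, as for the standardized Student $t_\alpha$ law. Then $\delta_n\asymp\gamma_n\asymp n^{1-\alpha/2}$, and Section 3 gives Table 1.

**Table 1.** Ranges with a $N(0,1)$ limit, under Assumptions A and B.

| Statistic | Range | Status |
|---|---|---|
| CWST | $d\ll n^{\alpha/2-1}$ | necessary and sufficient |
| CWST with the best nonrandom centring | $d\ll n^{\alpha/4}$ | necessary and sufficient if $\alpha>8/3$ |
| $\mathrm{CWST}^*$ | $d\ll n^{\alpha-2}$ | sufficient |

The standardized $t_3$ law has density $2/[\pi(1+x^2)^2]$, so $\delta_n\sim2/\sqrt n$. If $d\to\infty$ and $d/\sqrt n\to a<\infty$, then $\mathrm{CWST}\Rightarrow N(2a/3,1)$. Table 2 is computed from this limit, not by simulation.

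**Table 2.** Limiting size of the upper-tailed 5% test for $t_3$ coordinates.

| $a$ | 0 | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| Size | 0.050 | 0.095 | 0.164 | 0.378 | 0.639 | 0.954 |

## 5. Conclusion

For i.i.d. coordinates with a bounded density and a finite variance, and $p/n\to1$, the corrected Wald's score test is valid exactly when $1\ll d\ll1/\delta_n$. Under a moment of order $8/3$, nonrandom recentring extends this range to $d\ll(n/\gamma_n)^{1/2}$ and no further. Under a third moment, the data-driven centring covers all $1\ll d\ll n$.

We have not determined the range of nonrandom recentring for tail index $\alpha\le8/3$, nor whether the condition in Theorem 3.3 is necessary. All the results concern the null distribution.

## Appendix A. Proofs

Assumption A holds throughout, and Assumption B holds except in Lemma A.1. The constants $c,C>0$ depend only on the law of $\xi$ and may change from line to line. Write $\delta,\gamma,\sigma$ for $\delta_n,\gamma_n,\sigma_n$, and put $\eta=1/d+\delta$. From the definitions,

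$$\mathrm E\,\xi^21_{\{\xi^2>n\}}\le2\delta,\qquad n\,\mathrm E\min(1,\xi^4/n^2)\le4\gamma. \tag{A.1}$$

Each statement is proved for all sequences satisfying Assumption B. It therefore also applies after a bounded number of rows or columns are deleted. All the inverses below exist almost surely.

### • Deleting a row or a column

Let $P=H-HXGX'H$ and $A=HXG^2X'H$. Then $P$ is the projection of rank $d$ onto the orthogonal complement of $\mathbf 1$ and the columns of $X$. The nonzero eigenvalues of $A$ are those of $G$. Also $PA=0$ and $P\mathbf 1=A\mathbf 1=0$.

Let $G^\circ$ be the matrix $G$ computed without the first row. Let $z$ be $\sqrt{N/n}$ times the difference between the first row and the mean of the other rows. Then $G^{-1}=(G^\circ)^{-1}+zz'$, and the first row of $HX$ is $\sqrt{N/n}\,z'$. With $h_k=z'(G^\circ)^kz$, the Sherman–Morrison formula gives

$$P_{11}=\frac{N/n}{1+h_1},\qquad A_{11}=\frac Nn\frac{h_2}{(1+h_1)^2},\qquad (A^2)_{11}=\frac Nn\,\frac{h_3-h_2^2/(1+h_1)}{(1+h_1)^2}. \tag{A.2}$$

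Next let $x$ be the first column of $X$, and let $X_-$ consist of the other columns, with associated matrices $G_-,P_-,A_-$. Put

$$M_0=\frac{P_-}m,\qquad M_1=\frac{mA_-}p,\qquad M_2=\frac{m^3A_-^2}{p^2},\qquad a_0=1,\qquad a_k=\frac{m^{2k-1}}{p^k}\operatorname{tr}G_-^k\quad(k\geq1).$$

Thus $\operatorname{tr}M_k=a_k$ for $k\le2$. Define

$$Q_k=x'M_kx,\qquad g=1/Q_0,\qquad\rho_k=Q_k/Q_0,\qquad r=\varepsilon g+\rho_1 .$$

Block inversion gives $G=(0\oplus G_-)+vv'/(x'P_-x)$, where $v'=(1,-x'HX_-G_-)$. Here $|v|^2=1+x'A_-x$ and $v'(0\oplus G_-)v=x'A_-^2x$. It follows that

$$mG_{11}=g,\qquad\frac{m^3}p(G^2)_{11}=rg,\qquad\frac{m^5}{p^2}(G^3)_{11}=(\rho_2+r^2)g, \tag{A.3}$$

$$t_1=a_1+\frac rm,\qquad t_2=a_2+\frac{2\rho_2+r^2}m. \tag{A.4}$$

Averaging the three quantities in (A.3) over the choice of the column gives $t_1,t_2,t_3$.

### • Tail bounds

The first bound below is a version, for centred data, of known bounds on the smallest singular value (Rudelson and Vershynin, 2009; Livshyts, 2021). Passing to blocks of the inverse follows Tao and Vu (2010), and the weighting of long columns follows Livshyts.

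**Lemma A.1.** *If $C\le d\le p$, then for all $t\ge1$,*

$$\mathrm P(\|G\|>tp/d^2)\le(C/t)^{cd},\qquad \mathrm P(G_{11}>t/d)\le(C/t)^{cd},\qquad \mathrm P(P_{11}>Ctd/n)\le Ce^{-ctd}.$$

*Proof.* Partition the columns into blocks of sizes between $d/4$ and $d/2$. For a block $J$ of size $s$, we have $G_{JJ}=(Z'Z)^{-1}$ with $Z=\Pi X_J$. Here $\Pi$ projects onto the orthogonal complement of $\mathbf 1$ and the other columns, and has rank $\ell=d+s\in[3s,5s]$. Condition on $\Pi$. The columns $z_j$ of $Z$ are then independent, with $\mathrm E|z_j|^2=\ell$.

Let $0<\tau\le1/2$ and $l_j=\max(1,|z_j|/\sqrt\ell)$. Since $\mathrm El_j^2\le2$,

$$\mathrm P\Big(\prod_j l_j>\tau^{-s}\Big)\le(2\tau^2)^s .$$

Suppose that $\prod_j l_j\le\tau^{-s}$ and that $|Zy_0|^2\le\tau^2\ell$ for some unit vector $y_0$. Consider the box with centre $y_0$ and half-widths $\tau/(l_j\sqrt s)$. The average of $|Zy|^2$ over this box is at most $2\tau^2\ell$. At least half of the box therefore lies in

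$$\mathcal E=\{y:\ 1/2\le|y|\le3/2,\ \ |Zy|^2\le4\tau^2\ell\},$$

so $\operatorname{vol}\mathcal E\ge(\tau^2/\sqrt s)^s$.

For fixed $y$ with $|y|\ge1/2$, the vector $X_Jy$ has independent coordinates, and their densities are bounded by Lemma 2.1. Hence (2.2) gives $\mathrm E\operatorname{vol}\mathcal E\le(C/\sqrt s)^s(C\tau)^\ell$. By Markov's inequality,

$$\mathrm P(\ell\|G_{JJ}\|\ge\tau^{-2})\le(C\tau)^s .$$

Thus $d\|G_{JJ}\|$ has $L^{d/16}$ norm at most $C$. As $G$ is positive definite, $\|G\|\le\sum_J\|G_{JJ}\|$. Also $G_{11}\le\|G_{JJ}\|$ for the block containing the first column. The inequalities of Minkowski and Markov give the first two bounds.

Next, $\operatorname{tr}G_{JJ}\ge\sum_j|z_j|^{-2}\ge s\prod_j|z_j|^{-2/s}$. Independence and Jensen's inequality give $\mathrm E(\operatorname{tr}G_{JJ})^{-d/4}\le5^{d/4}$. By convexity, the average of the block traces obeys the same bound. Hence

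$$\mathrm P\big(\operatorname{tr}G<p/(5d)\big)\le2^{-d/4}.$$

Apply these estimates to $G^\circ$. Outside an event of probability $Ce^{-cd}$, we have $\|G^\circ\|\le Cp/d^2$ and $\operatorname{tr}G^\circ\ge cp/d$. Condition on the last $n-1$ rows and use (2.2) with $M=d^2G^\circ/(Cp)$. This gives $h_1\ge cp/d$ outside a further event of probability $e^{-cd}$. By (A.2),

$$\mathrm P(P_{11}>Cd/n)\le Ce^{-cd}.$$

Deleting columns increases $P_{11}$. So in the last display we may replace $d$ by any integer between $d$ and $N/2$. For larger integers the event is empty if $C\ge3$. This proves the third bound. ∎

Call a sequence of random variables $V$ *tame* if $|V|\le C+e$, where $e$ has $L^k$ norm $O(1/d)$ for every fixed $k$. Then $\mathrm P(|V|>C+1)=O(d^{-k})$ for every $k$. Tameness is preserved by sums, by products, and by averages of identically distributed variables.

By Lemma A.1, the variables $g$, $d^2\|G\|/p$ and $nP_{11}/d$ are tame. We also have

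$$(G^k)_{11}\le\|G\|^{k-1}G_{11},\qquad A_{11}\le\|G^\circ\|P_{11},\qquad(A^2)_{11}\le\|G\|A_{11}.$$

Together with (A.3), these show that $r$, $\rho_k$, $t_k$, $a_k$, $m\|M_k\|$ and $n(M_k)_{11}$ are tame.

### • Concentration of traces and diagonal entries

**Lemma A.2.** *Let $M$ be a random nonnegative definite matrix of order $k\in[n/3,n]$, with identically distributed diagonal entries. Suppose that $kM_{11}$ and $d\|M\|$ are tame. Let $y$ be a random vector with $\mathrm E|y|^2\le1$. Let $x$ be independent of $(M,y)$, with i.i.d. entries distributed as $\xi$. Then*

$$\mathrm E\min\big\{1,\ [(x-y)'M(x-y)-\operatorname{tr}M]^2\big\}=O(\eta).$$

*Proof.* Since $\min(1,V^2)\le|V|$, each part may be bounded in either first or second moment.

The off-diagonal part of $x'Mx$ has second moment at most $2\mathrm E\operatorname{tr}M^2=O(1/d)$. In $\sum_iM_{ii}(x_i^2-1)$, split $x_i^2$ according to whether $x_i^2\le n$, and centre both parts. By (A.1), the truncated part has second moment $O(\gamma)$, and the other part has first absolute moment $O(\delta)$.

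On the event $d\|M\|\le C$, the term $y'My$ has first moment $O(1/d)$, and $x'My$ has second moment $O(1/d^2)$. The complement of this event has probability $O(1/d)$. ∎

**Lemma A.3.** *We have $(a_1,a_2,a_3,r)\to(1,1,2,1)$ in $L^2$, and*

$$\mathrm E(a_1-1)^2=O(\eta),\qquad \mathrm E\sum_{i=1}^n\big[(M_k)_{ii}-a_k/n\big]^2=O(\eta/n),\quad k=0,1,2. \tag{A.5}$$

*Proof.* Write $V\simeq l$ if $\mathrm E\min\{1,(V-c_n)^2\}=O(\eta)$ for some constants $c_n\to l$. This relation passes through rational functions with convergent coefficients, provided the denominators have nonzero limits. For tame $V$ it implies $\mathrm E(V-c_n)^2=O(\eta)$, and so it also passes to averages of identically distributed copies.

Lemma A.2 gives $Q_0\simeq1$, with $c_n=1$. Hence $\mathrm E(g-1)^2$ and $\mathrm E(t_1-1)^2$ are $O(\eta)$. Applying this to $X_-$ changes the normalization by a factor $1+O(1/d)$, and gives $\mathrm E(a_1-1)^2=O(\eta)$.

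Lemma A.2 now gives $Q_1\simeq1$, so $r\simeq1$. By (A.3), $t_2\simeq1$, and therefore $a_2\simeq1$. Repeating this step gives $Q_2\simeq1$, $t_3\simeq2$ and $a_3\simeq2$.

For the diagonal entries, apply Lemma A.2 to the first row, with $M=d^{2k-1}(G^\circ)^k/p^k$ and $y$ the mean of the other rows. Here $\mathrm E|y|^2=p/N\le1$. For $k=1,2,3$ respectively, we obtain

$$\tilde h_k:=d^{2k-1}h_k/p^k\simeq1,\ 1,\ 2 .$$

Put $e=d/p+\tilde h_1$. By (A.2),

$$\Big(\frac{nP_{11}}d,\ \frac{ndA_{11}}p,\ \frac{nd^3(A^2)_{11}}{p^2}\Big)=\frac Np\Big(\frac1e,\ \frac{\tilde h_2}{e^2},\ \frac{\tilde h_3-\tilde h_2^2/e}{e^2}\Big).$$

Each coordinate is tame and $\simeq1$. Applied to $X_-$, this gives $\mathrm E[n(M_k)_{ii}-c_n]^2=O(\eta)$ for suitable constants $c_n$ not depending on $i$. Replacing $c_n$ by the average $a_k$ of the numbers $n(M_k)_{ii}$ can only decrease the sum of squares. ∎

### • Calculation of $\mu_1$ and $\mu_2$

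Let $w=1/S_{11}=N/|Hx|^2$. By (2.2), $\mathrm P(w>t)\le(C/t)^{N/2}$. Thus $w$ is tame, and for large $C$ the event $w>C$ contributes $O(e^{-cn})$ to each of its moments.

**Lemma A.4.** *We have*

$$\mu_1=1+(1+o(1))\delta+O(1/n),\qquad(\operatorname{Var}w)^{1/2}=(1+o(1))\gamma^{1/2}+O(n^{-1/2}).$$

*In particular, $\mu_2-1=O(\delta)$, and $\mathrm E(w-\mu_1)^2w^k=O(\gamma)$ for each fixed $k\geq0$.*

*Proof.* Let $U=|x|^2/n$, $t=x_1^2/n$ and $U_1=U-t$. By the law of large numbers and (2.2), $1/U_1\to1$ in every $L^k$. We have

$$\frac1{U_1}-\frac1U=\frac t{1+t}\,J,$$

where $J$ lies between $U_1^{-1}$ and $U_1^{-2}$. Both bounds are independent of $x_1$. By exchangeability and $\mathrm Ex_1^2=1$,

$$\mathrm E\frac1U-1=\mathrm E\frac{1-x_1^2}U=\mathrm E\Big[(x_1^2-1)\frac{tJ}{1+t}\Big]=(1+o(1))\delta+O(1/n).$$

The Efron–Stein inequality gives

$$\operatorname{Var}(1/U)\le n\,\mathrm E(1/U_1-1/U)^2=(1+o(1))\gamma .$$

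The centred projections of $1/U$ onto single coordinates are orthogonal, so

$$\operatorname{Var}(1/U)\ge n\operatorname{Var}\mathrm E(1/U\mid x_1)\ge(1+o(1))\gamma-O(1/n).$$

It remains to pass from $1/U$ to $w$. With $\bar x$ the mean of the entries of $x$,

$$w-\frac1U=\frac wN\Big(\frac{n\bar x^2}U-1\Big),\qquad\bar x^2\le U,\qquad \frac1U\le2w .$$

On the event $w\le C$, this difference is bounded and is $O(\bar x^2+1/n)$. Its first absolute moment and its second moment are therefore $O(1/n)$. ∎

### • Permutation moments

Let $\mathrm E_1$ denote expectation given $X_-$. Call $V$ *negligible* if $\mathrm E|V|=o(1/m)+O(\gamma\delta)$. A variable with $\mathrm E|V|=O(\gamma\eta)$ is negligible. As in Section 3, we assume that $m\gamma\delta$ has a limit in $[0,\infty]$.

Define $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ by $\zeta_k=wQ_k-a_k$. Then

$$g=\frac w{1+\zeta_0},\qquad\rho_k=\frac{a_k+\zeta_k}{1+\zeta_0}. \tag{A.6}$$

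Let $\Gamma_{00}=\Gamma_{11}=2$, $\Gamma_{12}=4$ and $\Gamma_{01}=\Gamma_{02}=0$, extended symmetrically.

**Lemma A.5.**

*(a) $\mathrm E(\zeta\mid X_-,w)=0$ and $\mathrm E|\zeta|^2=O(1/m+\gamma\delta)$.*

*(b) For $(j,k)\ne(2,2)$, the difference $\mathrm E_1\zeta_j\zeta_k-\Gamma_{jk}/m$ is negligible.*

*(c) If $\omega$ is uniformly bounded and tends to zero in probability, then $\omega|\zeta|^2$ is negligible.*

*Proof.* Put $B_k=M_k-a_kH/N$, $y=Hx/|Hx|$ and $\kappa=\sum_iy_i^4\in[1/n,1]$. The matrix $B_k$ has zero trace and zero row sums, and

$$\zeta_k=w\,x'B_kx=N\,y'B_ky .$$

Condition on $X_-$ and on the unordered entries of $x$. Then $w$ and $\kappa$ are fixed, and $y$ is uniformly permuted. The conditional mean of $yy'$ is $H/N$, which proves the first claim in (a).

For the second moments, let $R=\operatorname{tr}B_jB_k$ and $D=\sum_i(B_j)_{ii}(B_k)_{ii}$. Group the terms of $(y'B_jy)(y'B_ky)$ by the coincidences among their four indices. With $(n)_l$ the falling factorial, the groups are as follows.

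| Pattern | Moment of $y$ | Sum of coefficients |
|---|---|---|
| 4 | $\kappa/n$ | $D$ |
| 3+1 | $-\kappa/(n)_2$ | $-4D$ |
| 2+2 | $(1-\kappa)/(n)_2$ | $2R-3D$ |
| 2+1+1 | $(2\kappa-1)/(n)_3$ | $12D-4R$ |
| 1+1+1+1 | $(3-6\kappa)/(n)_4$ | $2R-6D$ |

The conditional mean of $\zeta_j\zeta_k$ is therefore $(2+O(\kappa))R+O(n\kappa)D$.

On the event $w\le C$, we have $y_i^4\le C\min(1,x_i^4/n^2)+C\bar x^2/n$. Hence $\mathrm E\kappa=O(\gamma)$ by (A.1). As $\kappa$ is independent of $X_-$, (A.5) yields

$$\mathrm E_1\zeta_j\zeta_k=(2+O(\gamma))\operatorname{tr}B_jB_k+V_{jk},\qquad\mathrm E|V_{jk}|=O(\gamma\eta). \tag{A.7}$$

The variables $m\operatorname{tr}B_jB_k=m\operatorname{tr}M_jM_k-ma_ja_k/N$ are tame, which completes (a). Moreover $M_0M_1=M_0M_2=0$ and

$$m\operatorname{tr}M_0^2=1,\qquad m\operatorname{tr}M_1^2=a_2,\qquad m\operatorname{tr}M_1M_2=a_3 .$$

Lemma A.3 now gives (b).

If $m\gamma\delta$ has a positive or infinite limit, (c) follows from (a). Suppose then that $m\gamma\delta\to0$. It suffices to show that $m\zeta_k^2$ is uniformly integrable. Write $x'B_kx=\Omega+\Lambda$, where $\Omega$ is the off-diagonal part and $\Lambda$ is the diagonal part.

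First, $m\Omega^2$ is uniformly integrable. To see this, write $\xi$ as a bounded centred variable plus a centred remainder of variance at most $\tau^2$. The off-diagonal form in the bounded variables has conditional fourth moment at most $C_\tau(\operatorname{tr}B_k^2)^2$. Its difference from $\Omega$ has conditional second moment at most $C\tau^2\operatorname{tr}B_k^2$. The claim follows because $m\operatorname{tr}B_k^2$ is tame and $\tau$ is arbitrary.

Next, by (A.1), all $x_i^2$ are at most $n$ with probability tending to one. On this event, $\Lambda$ equals $\sum_i(B_k)_{ii}x_i^21_{\{x_i^2\le n\}}$. This sum has mean zero because $\operatorname{tr}B_k=0$, and its second moment is $O(\gamma\eta)=o(1/m)$. Since $w\to1$ in probability, $m(\zeta_k^2-\Omega^2)\to0$ in probability.

Finally, (A.5) and (A.7) give $m\,\mathrm E(\zeta_k^2-\Omega^2)\to0$. The negative part of $m(\zeta_k^2-\Omega^2)$ is at most $m\Omega^2$, so it tends to zero in $L^1$. Hence the positive part does too, and $m\zeta_k^2$ is uniformly integrable. ∎

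### • A second order expansion

Let $F$ be a polynomial of fixed degree in $(w,a_1,a_2,g,\rho_1,\rho_2)$, with nonrandom convergent coefficients, and of degree at most one in $\rho_2$. Through (A.6), regard it as a function of $(w,a_1,a_2,\zeta)$.

Write $F^0$ and $\nabla F^0$ for its value and its $\zeta$-gradient at $\zeta=0$. Write $F^\infty(\zeta)$ for the function obtained by setting $w=a_1=a_2=1$ and taking the limits of the coefficients. Note that $\partial_2^2F^\infty=0$.

**Lemma A.6.** *Up to a negligible term,*

$$\mathrm E_1F=\mathrm E_1F^0+\frac1{2m}\sum_{(j,k)\ne(2,2)}\Gamma_{jk}\,\partial_j\partial_kF^\infty(0).$$

*Proof.* Let $\mathcal G$ be the event that all six arguments of $F$ are at most a large constant. They are tame, so $\mathrm P(\mathcal G^c)=O(d^{-k})$ for every $k$. Put

$$\mathcal R=F-F^0-\nabla F^0\cdot\zeta-\tfrac12\sum_{j,k}\partial_j\partial_kF^\infty(0)\,\zeta_j\zeta_k .$$

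On $\mathcal G$,

$$|\mathcal R|\le C|\zeta|^2\min\{1,\ |\zeta|+|w-1|+|a_1-1|+|a_2-1|+o(1)\}.$$

For $|\zeta|\le1/2$ this is Taylor's theorem. For $|\zeta|>1/2$ it holds because $F$, $F^0$ and $\nabla F^0$ are bounded on $\mathcal G$.

On $\mathcal G^c$, we have $|\mathcal R|\le V+C|\zeta|^2$ with $V$ tame. Thus $\mathcal R$ is negligible by Lemma A.5(c). Parts (a) and (b) of that lemma finish the proof. ∎

### • Proof of (3.3)

Define

$$Y=rg+(\mu_1-2\lambda)g-\mu_1t_1-\theta .$$

By (3.1) and (A.3), the average of $Y$ over the choice of the column is $T/m$. Since $T$ is symmetric in the columns,

$$\varphi'(\tau)=im\,\mathrm E\big[Ye^{i\tau T}\big]. \tag{A.8}$$

Put $r_0=a_1+\varepsilon\mu_1$ and

$$W=\varepsilon(g^2-\mu_2)+\rho_1g-\mu_1a_1+(\mu_1-2\lambda)(g-\mu_1),$$

$$\Delta=2(\rho_2-a_2)+(r-r_0)(r+r_0-2\lambda).$$

By (A.4),

$$Y=W-\frac{\mu_1r+7}m,\qquad T=T_-+\Delta,$$

where $T_-$ depends only on $X_-$. The variables $Y$ and $\Delta$ are tame and tend to zero in probability.

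In the notation of Lemma A.6,

$$W^0=(a_1+\mu_1-2\lambda)(w-\mu_1)+\varepsilon(w^2-\mu_2),$$

$$\Delta^0=\varepsilon(w-\mu_1)\,[2a_1-2\lambda+\varepsilon(w+\mu_1)],$$

$$W^\infty=\zeta_1-3\zeta_0+4\zeta_0^2-2\zeta_0\zeta_1+O(|\zeta|^3),\qquad\Delta^\infty=2\zeta_1+2\zeta_2-4\zeta_0+O(|\zeta|^2).$$

*The mean.* We have $\mathrm E_1W^0=0$, so Lemma A.6 gives $\mathrm E_1W=8/m$ up to a negligible term. Also $\mu_1r+7\to8$ in $L^1$. Therefore

$$m\,\mathrm E|\mathrm E_1Y|=o(1)+O(m\gamma\delta). \tag{A.9}$$

*The variance.* Apply Lemma A.6 to $W\Delta$. The second order term is

$$(2\Gamma_{11}+2\Gamma_{12}+12\Gamma_{00})/m=36/m .$$

By Lemmas A.3 and A.4, $\mathrm E_1W^0\Delta^0=4\varepsilon\operatorname{Var}w$ up to an error of $L^1$ norm $o(\varepsilon\gamma)$. We have $m\varepsilon\gamma=O(\sigma^2)$, and Lemma A.4 gives

$$36+4m\varepsilon\operatorname{Var}w=(36+o(1))\sigma^2 .$$

Replacing $W$ by $Y$ changes the product by $o(1/m)$ in $L^1$. Hence

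$$\mathrm E\big|m\,\mathrm E_1(Y\Delta)-36\sigma^2\big|=o(\sigma^2)+O(m\gamma\delta). \tag{A.10}$$

*The remainder.* On $\mathcal G$, the variable $Y$ is bounded and $|\Delta|\le C|\zeta|+|\Delta^0|$. Also $\mathrm E(\Delta^0)^2=O(\varepsilon^2\gamma)$. The event $\mathcal G^c$ contributes $o(1/m)$ by tameness. Lemma A.5(c), with $\omega=|Y|1_{\mathcal G}$, gives

$$m\,\mathrm E|Y|\Delta^2=o(\sigma^2)+O(m\gamma\delta). \tag{A.11}$$

In (A.8), write

$$e^{i\tau T}=e^{i\tau T_-}\,[1+i\tau\Delta+O(\tau^2\Delta^2)]$$

and use (A.9)–(A.11). For bounded $\tau$ this yields

$$\varphi'(\tau)=-36\sigma^2\tau\,\mathrm Ee^{i\tau T_-}+o(1+|\tau|\sigma^2)+O(m\gamma\delta).$$

Since $|\mathrm Ee^{i\tau T_-}-\varphi(\tau)|\le|\tau|\,\mathrm E|\Delta|=o(1)$, we obtain (3.3). ∎

### • Proof of (3.3) for $\hat T$, with $\sigma_n$ replaced by 1

Repeat the preceding argument with $Y-\chi(w)$, $W-\chi(w)$ and $\Delta-\varepsilon\chi(w)$ in place of $Y$, $W$ and $\Delta$. The functions $W^\infty$ and $\Delta^\infty$ do not change. The values at $\zeta=0$ become

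$$W^0-\chi(w)=(a_1-\mu_1)(w-\mu_1),$$

$$\Delta^0-\varepsilon\chi(w)=2\varepsilon(a_1-\mu_1)(w-\mu_1)+\varepsilon^2\operatorname{Var}w .$$

The first still has conditional mean zero. By (A.5), Lemma A.4 and the independence of $a_1$ and $w$, both have second moment $O(\gamma\eta)$. Their squares and their product are therefore negligible. Hence (A.9)–(A.11) hold with $\sigma$ replaced by $1$, and so does (3.3). ∎

## References

Bai, Z. D., Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.

Bao, Z., Lee, J., Xu, X. (2023). Phase transition for the smallest eigenvalue of covariance matrices. arXiv:2308.09581.

Benaych-Georges, F., Maltsev, A. (2016). Fluctuations of linear statistics of half-heavy-tailed random matrices. *Stochastic Process. Appl.* 126.

Jiang, D., Zhang, Q. (2016). Modifications of Wald's score tests on large dimensional covariance matrices structure. arXiv:1602.08548.

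Li, Y., Liu, Z., Xie, J., Zhou, W. (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.

Li, Y., Pan, G., Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *J. Anal. Math.* 145.

Lytova, A., Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* 37.

Malysheva, S. (2023). Central limit theorem for traces of the resolvents of half-heavy tailed sample covariance matrices. arXiv:2307.10848.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Res.* 27.

Rudelson, M., Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.

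Rudelson, M., Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015(19).

Tao, T., Vu, V. (2010). Random matrices: the distribution of the smallest singular values. *Geom. Funct. Anal.* 20.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25.

Wang, X., Han, X., Pan, G. (2018). The logarithmic law of sample covariance matrices near singularity. *Bernoulli* 24.
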